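# Chaos and temporal decorrelation in two inhibitory populations with arbitrarily weak, long-delayed excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the delayed firing-rate model of Battaglia, Brunel and Hansel, two identical populations oscillate through local inhibition and excite each other with strength $K_1$. Simulations show chaos once $K_1$ is large. We prove that strong excitation is not necessary. Fix the local parameters in an explicit range that contains both of the original examples. For every sufficiently small $K_1$ there is a conduction delay, asymptotic to an explicit multiple of $K_1^{-2}$, at which an open set of solutions never phase-locks. The dynamics there has positive topological entropy, and some solutions have correlograms that decay to $O(K_1)$. We do not show that the decorrelating solutions are typical. The order of the delay is optimal: below a small multiple of $K_1^{-2}$, every solution that starts near the uncoupled oscillations phase-locks.

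---

Cortical gamma rhythms forget their phase within a few cycles [1]. Battaglia, Brunel and Hansel [2] proposed a deterministic explanation. They coupled two columns, each made rhythmic by its own inhibition, through long-range excitation. Weak excitation locks the two rhythms, often with one column leading and the other lagging. In simulations, strong excitation makes them chaotic and damps their correlograms.

Here we ask how little excitation suffices. Phase reduction suggests that it cannot be small, because it turns two weakly coupled identical oscillators into a flow on a circle [3]. We show that this obstruction lasts until the conduction delay is of the order of the inverse square of the coupling, and no longer. At that scale chaos appears, although each column stays arbitrarily close to its own strongly attracting cycle.

We use the rate model of Ref. [2], with the external drive scaled to one:

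$$\dot m_i(t)=-m_i(t)+\big[1+K_0\,m_i(t-D)+K_1\,m_{i'}(t-\bar D)\big]_+ .\tag{1}$$

Here $i=1,2$ and $i'=3-i$. The local inhibition is $K_0<-1$, the long-range excitation is $K_1>0$, and $D$ and $\bar D$ are the corresponding delays.

We begin with a single population that receives an input $f(t)$. With $K=|K_0|e^D$ and $u=e^tm$, its equation is

$$\dot u(t)=\big[e^t-Ku(t-D)+e^tf(t)\big]_+ .\tag{2}$$

Define $\delta>0$, $T_1$ and $T$ by

$$e^{D+\delta}-1=K(e^\delta-1-\delta),\qquad T_1=D+\delta,\qquad e^T=1-KT_1+\tfrac12K^2\delta^2 .$$

We assume throughout that

$$\delta<D,\qquad T>2T_1,\qquad (K\delta-1)^2\ge 6e^T.\tag{H}$$

Both examples of Ref. [2], which have $D=0.1$, satisfy (H):

| $K_0$ | $\delta$ | $2T_1$ | $T$ | $(K\delta-1)^2$ | $6e^T$ |
|---|---|---|---|---|---|
| $-50$ | 0.0844 | 0.37 | 0.52 | 13.4 | 10.1 |
| $-500$ | 0.0216 | 0.24 | 1.56 | 119 | 28 |

For $f=0$ there is a $T$-periodic solution $m_{osc}$ [2,4], with mean $\bar m$. It consists of a pulse of duration $T_1$ followed by free exponential decay. A small input preserves this pattern, and we date each pulse by the time at which it would have begun without input.

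Call an initial history *rhythmic* if it takes values in $[0,2]$ and if, over its last $D$ time units, each population lies within a fixed small distance of a translate of $m_{osc}$. The two translates are arbitrary, and the distance depends only on $K_0$ and $D$. A solution *phase-locks* if its $\omega$-limit set consists of periodic solutions in which each population emits one pulse per period.

Our main result is the following construction.

**Theorem 1.** *Assume (H). There are $\kappa,c,C>0$, depending only on $K_0$ and $D$, such that for every sufficiently small $K_1>0$ there is a delay*

$$\bar D=\kappa K_1^{-2}\,(1+O(K_1))$$

*and a nonempty open set $\mathcal O$ of rhythmic histories with these properties.*

*(a) No solution from $\mathcal O$ phase-locks. The populations exchange the lead forever, each being ahead in turn by at least $cK_1^{5/2}$.*

*(b) The semiflow has positive topological entropy on the closure of the orbits of a compact subset of $\mathcal O$.*

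*(c) Some solutions from $\mathcal O$ satisfy, for $i,k\in\{1,2\}$ and every lag $s\ge CK_1^{-5}$,*

$$\limsup_{t_1\to\infty}\Big|\frac1{t_1}\int_0^{t_1}(m_i(t)-\bar m)(m_k(t+s)-\bar m)\,dt\Big|\le CK_1 .$$

*At zero lag the same averages are asymptotically within $CK_1$ of the variance of $m_{osc}$.*

Part (c) combines tight synchrony at zero lag with loss of temporal coherence, as seen in Ref. [2] at strong coupling. The constant $\kappa$ is given by elementary integrals in Eq. (A4). The construction is optimal up to a constant factor in the delay.

**Theorem 2.** *Assume (H). There is $c>0$, depending only on $K_0$ and $D$, such that every solution with a rhythmic history phase-locks if $0<K_1\le c$ and $K_1^2\bar D\le c$.*

The mechanism behind Theorem 1 is an echo. Displacing an incoming pulse changes both the timing and the shape of the receiver's pulse, and the change of shape is relayed back. A population therefore responds to the lags that occurred zero, one and two delays earlier, with gains $K_1G_0$, $K_1^2G_1$ and $K_1^3G_2$. First-order phase reduction keeps only $G_0$. But $G_0$ is the derivative of a periodic function, so it must vanish somewhere. We show that $G_1<0<G_2$ at one of its zeros.

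There the echo $G_1$ just sustains a change of frequency when $2K_1^2|G_1|\bar D=T$. Three slow variables remain: the lag $x$ between the populations, its rate of change $y$, and their common frequency $z$. After rescaling, they obey

$$\dot x=y,\qquad \dot y=\beta y+xz,\qquad \dot z=-\alpha z+x^2-1,\tag{3}$$

where $\alpha+\beta$ has the sign of $G_2$. The equilibria $E_\pm=(\pm1,0,0)$ are the two leader–laggard states. For suitable $\alpha>\beta>0$ we prove that they are saddle-foci joined in a heteroclinic cycle. Near it, the exchanges of leadership follow a chaotic quadratic map. Each exchange shifts the common phase, so irregular exchanges erase the memory of that phase. Complete proofs, which need no computer assistance, are in the Supplementary Material.

Earlier work on weak coupling with long delays derived first-order phase equations and studied their locked states [5,6]. Higher-order reductions at fixed delay capture further bistability [7], but for two oscillators they still give a flow on a circle. Modulational instabilities of oscillations at long delay were analyzed in Ref. [8]. We know of no earlier proof that two fixed, identical, exponentially stable oscillators become chaotic under an arbitrarily weak delayed interaction.

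Several of our tools are borrowed. Exact reduction of a delay equation to a map was used to prove chaos in Ref. [9]. System (3) is a symmetric triple-zero normal form [10]. It differs in its signs from the Shimizu–Morioka system, for which homoclinic loops and a Lorenz attractor are known [11]. Chaos and quadratic folds near a saddle-focus loop belong to Shilnikov's theory [12]. The energy identity behind Theorem 2 follows an idea of Cooke and Yorke [13].

Our results are asymptotic. The delays span many cycles, far beyond cortical conduction times, and the decorrelation is slow. The set $\mathcal O$ may also contain solutions attracted to stable orbits of very long period, like the windows of the quadratic family. What the two theorems determine is the order of the shortest delay at which weak excitation can prevent locking or create chaos: it is $K_1^{-2}$.

## Supplementary Material

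We write $\epsilon=K_1$. The constants $c,C>0$ may change from line to line and never depend on $\epsilon$ or $\bar D$. Auxiliary symbols are local to their sections.

### A. Response of one population

Solve (2) with $f=0$ and $u=1/K$ on $[-D,0]$. The function $w_0=u-\dot u=-e^t\dot m$ satisfies

$$w_0(t)=1/K-t+\tfrac12K(t-D)_+^2\qquad(0\le t\le T_1).$$

The pulse ends at $T_1$, with $u(T_1)=U:=e^T/K$. Since $w_0$ is convex during the pulse, $m$ rises and then falls on $[\delta,T-D]$. At both ends of this interval $|K_0|m=1$. The argument of the bracket in (2) is therefore negative on $(T_1,T)$, and its zeros at $0$ and $T_1$ are simple. This gives $m_{osc}$.

Put $a_0=(T-T_1-D)/4$. A population is *reset with pulse time $\vartheta$* if $m(t)=e^{\vartheta-t}/K$ on $[\vartheta-a_0-D,\vartheta-a_0]$. Measure time from $\vartheta$. Under a uniformly small input, $u$ becomes constant again near $T_1$. The population is then reset with pulse time $\vartheta+\mathcal T$, where $\mathcal T=\ln(Ku)$.

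For $\epsilon\le1/2$, Eq. (1) preserves $0\le m_i\le2$. Hence, for small $\epsilon$, a solution with a rhythmic history is reset once per cycle after a bounded transient.

The *response* to a function $g$ is the solution of

$$\dot w=\mathbf 1_{[0,T_1]}\,\big(-Kw(t-D)+g(t)\big),\qquad w=0\ \text{ for }t\le0.\tag{A1}$$

Direct integration gives $w(T_1)=\int\zeta g$, where $\zeta(t)=1-K(\delta-t)_+$ on $[0,T_1]$ and $\zeta=0$ elsewhere. For inputs bounded by $2\epsilon$,

$$\mathcal T[f]=T+U^{-1}\!\int\zeta e^tf+\mathcal N[f],\qquad |\mathcal N[f]-\mathcal N[\tilde f]|\le C\epsilon\|f-\tilde f\|_\infty,\tag{A2}$$

with $\mathcal N[0]=0$. Indeed, the difference of two solutions obeys (A1) with the indicator replaced by a function with values in $[0,1]$. Because the threshold crossings are simple, this function differs from the indicator only on a set of length $O(\epsilon)$.

Define the phase interaction function

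$$\Gamma(p)=-\frac1{TU}\int\zeta(t)\,e^t\,m_{osc}(t+p)\,dt .$$

Let $w_{n+1}$ be the response to $w_n(\cdot+p)$, and set

$$G_n(p)=e^{-(n+1)p}\,w_{n+1}(T_1)/U.\tag{A3}$$

In particular $G_0=T\Gamma'$.

**Lemma 1.** *The function $\Gamma$ is $C^2$ and has exactly two critical points per period, both nondegenerate. One of them is $p_*=T_1-r_*$ with $0<r_*<\delta/2$, and $G_1(p_*)<0<G_2(p_*)$.*

*Proof.* Put $A=-\int\zeta=U-1/K$, $k=K\delta$ and $b=k-1$. Since $A=K\delta^2/2-T_1>0$ and $T_1>2\delta$, we have $k>4$ and $2A<b\delta$.

On $(T_1-T,T)$ we have $\dot w_0(t)=-\zeta(T_1-t)$. Thus $\gamma(p):=\int\zeta(t)w_0(t+p)\,dt$ equals $-UA$ on $[T_1,T-T_1]$, while

$$\gamma(T_1-r)=-UA+\int_0^r\zeta*\zeta\qquad(0\le r\le2T_1).$$

These two ranges cover a period. The convolution is continuous, and

$$\zeta*\zeta(r)=\begin{cases} r\,\big[b^2-kb\,r/\delta+k^2r^2/(6\delta^2)\big],&0\le r\le\delta,\\ r-K\delta^2+K^2(2\delta-r)_+^3/6,&\delta\le r\le T_1,\\ 2T_1-r-K(T_1+\delta-r)_+^2,&T_1\le r\le2T_1.\end{cases}$$

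The first bracket decreases. The second expression is convex and is negative at $T_1$. The third is concave and is positive just before $2T_1$. So the signs of $\zeta*\zeta$ are $+,-,+$, with isolated zeros.

The function $\gamma(T_1-r)$ is negative at both ends of its range, since $A^2<UA$. On $[0,b/(2K)]$ we have $\zeta\le-b/2$, so (H) gives

$$\int_0^{b/(2K)}\zeta*\zeta\ \ge\ \frac{b^4}{32K^2}>U^2>UA .$$

There are therefore exactly two zeros, both simple. The first satisfies $r_*<b/(2K)<\delta/2$.

Now take $p=p_*$. Then $w_0(t+p_*)=U-d(t)$, where $d(t)=\int_0^{r_*-t}|\zeta|$ for $t\le r_*$ and $d=0$ afterwards. The equation $\gamma(p_*)=0$ reads $\int|\zeta|d=UA$. Hence $\int d\le2UA/b<UD$, and $w_1(D)=UD-\int d>0$.

On $[D,T_1]$ the derivative $\dot w_1(t)=U-K\int_0^{t-D}(U-d)$ is concave and initially positive. Since $w_1(T_1)=0$, it follows that $w_1>0$ on $[D,T_1)$. Thus $w_1(\cdot+p_*)$ is positive on $[0,r_*)$ and zero afterwards. If $F$ is its integral, then

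$$w_2(T_1)\le-bF/2<0 .$$

Finally, $\dot w_2\ge-KF$ on $[D,T_1]$. For $0\le t\le r_*$ this gives $w_2(t+p_*)-w_2(T_1)\le KF(r_*-t)\le2KF\,d(t)/b$. Therefore

$$w_3(T_1)\ge-Aw_2(T_1)-\frac{2KF}{b}\,UA\ge\frac{AF}{2b}\,(b^2-4e^T)>0.\qquad\square$$

From now on $G_1$ and $G_2$ denote the values at $p_*$. We put

$$n_*=\frac1{2|G_1|},\qquad \kappa=Tn_*,\qquad q=\tfrac12T\,\Gamma''(p_*)\ne0.\tag{A4}$$

### B. An exact recursion for the pulse times

Let $u_*$ be the analytic expression for $e^tm_{osc}$ on $[D,T_1]$. A pulse has *shape* $\sigma\in\mathbb R^3$ if, with time measured from its pulse time,

$$u=u_*+\sigma_0+\sigma_1t+\sigma_2t^2$$

from $T_1-\delta/2$ until $\dot u$ vanishes. After that, $u$ is constant. The cycle length $\mathcal T(\sigma)$ is analytic near $\sigma=0$.

Suppose that a pulse of small shape $\sigma$ arrives with its delayed pulse time $p$ units before the receiver's, where $p$ is near $p_*$. The forcing in (2) is $\epsilon e^{-p}u_\sigma(t+p)$. Since $r_*<\delta/2$ and $T>2T_1$, the receiver's pulse sees only the part of $u_\sigma$ just described. This forcing is constant from time $\delta/2$ until that pulse ends.

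The receiver's $u$ therefore differs from its unperturbed value by an affine function from $\delta/2$ to beyond $\delta$, where we use $\delta<D$. From $D+\delta/2$ on, it differs by a quadratic. So the new pulse also has a shape. All switching times are simple zeros of analytic functions, so the new shape is analytic in $(p,\sigma,\epsilon)$. It vanishes at $\epsilon=0$.

If the delay spans about $N$ cycles, we obtain the exact recursion

$$\sigma^i_j=\epsilon\,\Sigma\big(\vartheta^i_j-\vartheta^{i'}_{j-N}-\bar D,\ \sigma^{i'}_{j-N},\ \epsilon\big),\qquad \vartheta^i_{j+1}=\vartheta^i_j+\mathcal T(\sigma^i_j),\tag{B1}$$

with $\Sigma$ analytic and independent of $N$.

For $p$ near $p_*$, solve $\sigma=\epsilon\Sigma(p,\sigma,\epsilon)$ and put $P=\mathcal T(\sigma)=T+O(\epsilon)$. We choose

$$\bar D=NP-p .$$

Write $\vartheta^i_j=jP-\xi^i_j$, $(S\xi)^i_j=\xi^{i'}_{j-N}$ and $\psi=(S-1)\xi$. The first argument of $\Sigma$ is then $p+\psi^i_j$.

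The first equation of (B1) contracts shapes by a factor $C\epsilon$. Iterating it expresses $\sigma/\epsilon$ as a uniformly bounded analytic function of $(\psi,S\psi,S^2\psi,\dots)$ on a fixed complex ball of $\ell^\infty$. Its derivative with respect to $S^n\psi$ is at most $C(C\epsilon)^n$. For $p=p_*+O(\epsilon)$, Taylor expansion gives

$$\xi_{j+1}-\xi_j=\big(\mathcal G(S)\psi\big)_j+\epsilon q\,\psi_j^2+\epsilon^2\mathcal Q_j+O(\epsilon\|\psi\|_\infty^3),\qquad \mathcal G(s)=\sum_{n\ge0}\epsilon^{n+1}G_n(p,\epsilon)\,s^n.\tag{B2}$$

Here $\mathcal Q$ is a bounded quadratic form in $(S^n\psi)_{n\ge0}$, the same for both populations, and $G_n(p,\epsilon)=-\mathcal T'\,\Sigma_\sigma^n\,\Sigma_p$.

To identify the coefficients, note that $\Sigma(p,\sigma,0)$ is the final part of the response to $e^{-p}u_\sigma(\cdot+p)$. Also $\partial_p[e^{-p}u(t+p)]=-e^{-p}w_0(t+p)$ on the unperturbed cycle, and $\mathcal T'(0)$ is evaluation at $T_1$ divided by $U$. Hence $G_n(p,0)$ is given by (A3), and the leading quadratic coefficient is $G_0'(p_*)/2=q$.

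Any past $(\xi_j)_{j\le0}$ with small $\psi$ can be realized in (1). Compute its shapes from the first equation of (B1), and take a history whose pulses $j\le0$ have these times and shapes. Between the prescribed pieces the receiver is below threshold, so the history can be filled in continuously there. End it with the silent interval after pulse $0$. The result is rhythmic and can be taken continuous in the data. Its solution obeys (B2) for $j\ge0$, as long as $\psi$ stays small.

### C. The slow dynamics

Fix $\alpha,\beta>0$ and put $\eta=4n_*G_2\,\epsilon/(\alpha+\beta)$, which is positive by Lemma 1. Write

$$\mathcal G(s)=\mathcal G(-1)+(1+s)J(s),\qquad J(s)=\sum_{n\ge0} J_ns^n .$$

Then $J_0=\epsilon^2G_1+O(\epsilon^3)$, $J_1=\epsilon^3G_2+O(\epsilon^4)$ and $|J_n|\le(C\epsilon)^{n+2}$.

Since $G_0'(p_*)\ne0$, we can choose $p=p_*+O(\epsilon)$ so that $\mathcal G(-1)=\epsilon^2\eta^2/(2n_*\alpha)$. Let $N$ be the integer nearest to $(1-\alpha\eta)/(-2J(1))$. Then $N=n_*\epsilon^{-2}(1+O(\epsilon))$, which gives the delay in Theorem 1. Moreover,

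$$\begin{gathered}-2NJ(1)=1-\alpha\eta+O(\epsilon^2),\qquad -2NJ(-1)=1+\beta\eta+O(\epsilon^2),\\ 2N\mathcal G(-1)=\eta^2/\alpha+O(\epsilon^3).\end{gathered}\tag{C1}$$

Introduce the scales

$$h=\frac\eta N,\qquad a_x=\frac{h\sqrt\eta}{4\epsilon q},\qquad a_z=\frac{h^2}{4\epsilon q},$$

of orders $\epsilon^3$, $\epsilon^{5/2}$ and $\epsilon^5$. Define $x_j,y_j,z_j$ by

$$\xi^{1,2}_j=\bar\xi_j\pm a_xx_j,\qquad x_{j+1}-x_j=hy_j,\qquad \bar\xi_{j+1}-\bar\xi_j=a_z(z_j+1/\alpha).$$

We use two averages over the preceding $2N$ steps:

$$\langle y\rangle_j=\frac1{2N}\sum_{l=1}^{2N}y_{j-l},\qquad \hat y_j=\sum_{l=1}^{2N}\frac{2N+1-l}{N(2N+1)}\,y_{j-l}.$$

They satisfy the identity

$$\hat y_{j+1}-\hat y_j=\frac{2}{2N+1}\big(y_j-\langle y\rangle_j\big).\tag{C2}$$

Let $\mathbf x_j=(x_j,\hat y_j,\hat z_j)$, and let $\mathbf f$ be the vector field (3). To start from a point $\mathbf x_0=(x_0,y^0,z^0)$, take $z_j=z^0$ for all $j<0$. Take $y_j=y^0$ for $-4N\le j<0$, and $y_j=0$ before that.

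**Lemma 2.** *Fix a ball in $\mathbb R^3$ and let $\epsilon$ be small. As long as $\mathbf x_j$ stays in the ball, $z_j=\hat z_j+O(\epsilon)$ and*

$$\mathbf x_{j+1}-\mathbf x_j=h\big(\mathbf f(\mathbf x_j)+O(\epsilon)\big).\tag{C3}$$

*This remains true if an error $O(\epsilon^{10})$ is added to (B2). For the exact recursion, derivatives along any line of initial points satisfy $|z_j'|\le C|\mathbf x_j'|$ and*

$$\mathbf x'_{j+1}-\mathbf x'_j=h\big(D\mathbf f(\mathbf x_j)\,\mathbf x'_j+O(\epsilon|\mathbf x'_j|)\big).\tag{C4}$$

*Proof.* Assume inductively that all earlier values of $x,y,z$ are bounded by a constant larger than the ball requires. Let $o_j$ be the oscillation of $y$ and $z$ over the preceding $3N$ steps.

The operator $S$ acts as a shift on the symmetric part of $\xi$ and as minus that shift on the antisymmetric part. So $\psi^{1,2}=\bar\psi\pm\tilde\psi$, with

$$\tilde\psi_j=-2a_x\big(x_j+O(\epsilon)\big),\qquad \bar\psi_j=-Na_z\big(\hat z_j+1/\alpha+O(o_j)\big).$$

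The linear term of (B2) equals $\mathcal G(-1)\psi-2NJ(S)\langle\Delta\xi\rangle$, where $\Delta\xi_j=\xi_{j+1}-\xi_j$.

Divide the antisymmetric part of (B2) by $a_xh$ and the symmetric part by $a_z$. By (C1),

$$\begin{aligned}y_j-\langle y\rangle_j&=\eta\,(\beta\hat y_j+x_j\hat z_j)+O(\epsilon^2+\epsilon o_j),\\ z_j-\langle z\rangle_j&=\eta\,(-\alpha\hat z_j+x_j^2-1)+O(\epsilon^2+\epsilon o_j).\end{aligned}\tag{C5}$$

For the remainders, note that the antisymmetric part of $\epsilon^2\mathcal Q$ is bilinear in $\bar\psi=O(\epsilon^3)$ and $\tilde\psi=O(\epsilon^{5/2})$. It is therefore $O(\epsilon^2a_xh)$. The symmetric part is $O(\epsilon^2a_z)$, as are $\epsilon q\bar\psi^2$ and $\mathcal G(-1)\bar\psi$. The cubic remainder is $O(\epsilon^{17/2})$, which is negligible in both equations.

The right sides of (C5) are $O(\epsilon)$. Divide time into blocks of $2N$ steps, and first consider the equation $y_j=\langle y\rangle_j$. Each value in a block is a convex combination of the values in the preceding block. Each of the last $N$ of those has weight at least $1/(4N)$, either directly or through the first $N$ new values. The range of a block is thus at most $3/4$ of the preceding range.

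A forcing of size $O(\epsilon)$ changes a block by $O(\epsilon)$, since $(1+1/(2N))^{2N}<e$. Hence $o_j=O(\epsilon)$, and $y_j,z_j$ are within $O(\epsilon)$ of $\hat y_j,\hat z_j$. This closes the induction, and (C2) with (C5) gives (C3).

For (C4), differentiate (B2) and repeat the argument with the inductive hypothesis

$$|x_l'|,\ |y_l'|,\ |z_l'|\le4\cdot2^{(j-l)/N}\,|\mathbf x_j'|\qquad(l<j).$$

The weights $(C\epsilon)^n$ absorb the factors $2^n$, so each estimate above holds for the derivative with an extra factor $|\mathbf x_j'|$. By (C2), $|\mathbf x_j'|$ changes by a factor $1+O(\epsilon)$ per block. The contraction by $3/4$ then bounds the oscillations of $y'$ and $z'$ by $C\epsilon|\mathbf x_j'|$. This restores the hypothesis and gives (C4). $\square$

### D. Chaos in the slow system

System (3) is symmetric under $(x,y,z)\mapsto(-x,-y,z)$. The eigenvalues at $E_\pm$ solve $s(s-\beta)(s+\alpha)=2$. For $\beta\in[0,1.6]$ and $\alpha$ near $\beta$, they are $\nu>\beta$ and a nonreal pair $-\rho\pm i\omega$, because the discriminant at $\alpha=\beta$ is $4\beta^6-108<0$. They satisfy $2\rho=\nu+\alpha-\beta$.

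Fix an irrational $\varsigma$ slightly larger than $1/2$. The equation $\alpha=\beta+(2\varsigma-1)\nu$ defines a smooth function $\alpha(\beta)>\beta$, along which $\rho/\nu=\varsigma$. We work on this curve.

**Lemma 3.** *There is $\beta_0\in(0,1.6)$ at which an orbit runs from $E_-$ to $E_+$, crossing $x=0$ once. For $0\le\beta<\beta_0$ the corresponding unstable branch crosses $x=0$ at least twice.*

*Proof.* The unstable eigenvector at $E_+$ is $(1,\nu,\nu(\nu-\beta))$. One branch enters the forward-invariant set $\mathcal C=\{x>1,\,y>0,\,z>0\}$. The other enters $\{0<x<1,\,y<0,\,z<0\}$, where $\dot y<0$, and so crosses $x=0$.

We follow the mirror image of the second branch, which leaves $E_-$ and enters $x>0$. Along it $z>-1/\alpha$. Every zero of $x$ is simple, because $(x,y)$ solves a linear system. Let $\mathcal A$ be the set of $\beta$ for which the branch returns to $x=0$. Let $\mathcal B$ be the set for which it enters $\mathcal C$ without returning. These sets are open and disjoint.

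*The endpoints.* If $\alpha=\beta=0$, the function $H=y^2+z(1-x^2)$ satisfies $\dot H=-(1-x^2)^2$. So $H<0$ on the branch, which forces $|x|<1$. Then $z$ is negative and decreasing, and $\ddot x=xz$ has further zeros. By openness, $0\in\mathcal A$ if $\varsigma$ is close enough to $1/2$.

In $x>0$ the ratio $r=y/x$ starts from $+\infty$ and obeys $\dot r=\beta r-r^2+z$. If $\alpha\beta^2\ge4$, it cannot fall to $\beta/2$. Then $x$ increases without bound and the branch enters $\mathcal C$. Thus $1.6\in\mathcal B$.

Let $\beta_0$ be the least parameter outside $\mathcal A$. It is not in $\mathcal B$, so $\alpha\beta_0^2<4$. From now on $\beta=\beta_0$.

*The branch is bounded.* Consider a maximal time interval on which $x>1$ and $y>0$. There $z\le0$, so $\dot z\ge x^2-1$ and $\int(x^2-1)\,dt\le1/\alpha$. The interval is thus finite and ends at a maximum $x=X$. It begins at $x=1$, since a beginning with $y=0$ and $x>1$ would require $z=0$ and $\dot z>0$.

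On this interval $\dot y\ge-X/\alpha$. If $X>2$, then $x\ge X/2$ during its last $\sqrt\alpha$ time units, so $\sqrt\alpha\,(X^2/4-1)\le1/\alpha$. Hence $x$ and $z$ are bounded. So is $y$, since a large $|y|$ would keep growing by $\dot y=\beta y+O(1)$.

*Its limit set lies in $x>0$.* Otherwise the limit set would contain a point of the $z$-axis, and hence $(0,0,-1/\alpha)$. The branch would then spend arbitrarily long times with $z<-\beta^2/4-c$. This forces a zero of $x$.

*Its limit set is $E_+$.* In the coordinates $(\ln x,r,z)$ the system on $x>0$ is cooperative and irreducible. We use two theorems of Hirsch for such systems in $\mathbb R^3$ [14]. A compact limit set without equilibria is a periodic orbit, and no two distinct points of a periodic orbit are ordered coordinatewise.

Suppose that $\gamma$ is a periodic orbit. It projects along $(1,1,1)$ to a Jordan curve. The closed sets $\gamma\pm[0,\infty)^3$ are forward invariant and meet only in $\gamma$. On each line parallel to $(1,1,1)$ they leave a bounded gap, which varies continuously and is empty exactly when the line meets $\gamma$. The gaps over the inside of the Jordan curve therefore form a nonempty bounded open set that is invariant under the backward flow. This is impossible, because the backward flow expands $dx\,dy\,dz$ at the rate $\alpha-\beta>0$.

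So the limit set contains the only equilibrium in $x>0$, which is $E_+$. If it contained anything else, it would contain an unstable branch of this hyperbolic point. But one branch enters $\mathcal C$ and the other enters $x<0$. $\square$

Put $Q(X)=1.9-X^2$ and $\mathcal I_\pm=\pm[0.35,1.1]$.

**Lemma 4.** *For some $\alpha>\beta>0$ there is a rectangle $\mathcal R=\{|X|\le1.93,\ |Y|\le1\}$, transverse to the flow of (3), with these properties.*

*(i) Every orbit from $\mathcal R$ returns to the interior of $\mathcal R$ after a round trip that visits both $x<-1/2$ and $x>1/2$.*

*(ii) This return map is within $10^{-3}$ of $(X,Y)\mapsto(Q(Q(X)),0)$ in $C^1$.*

*(iii) There is a nondegenerate closed interval $\mathcal Z$ that strictly separates the time averages of $z$ over round trips starting with $X\in\mathcal I_+$ from those starting with $X\in\mathcal I_-$.*

*Proof.* Since $\varsigma$ is irrational, the eigenvalues are nonresonant. A smooth family of vector fields near a nonresonant hyperbolic equilibrium can be linearized by coordinates that are jointly $C^2$ in the state and the parameter [15]. Near $E_+$ we thus have coordinates $(a,b)\in\mathbb R\times\mathbb C$ with

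$$\dot a=\nu a,\qquad \dot b=(-\rho+i\omega)b .$$

Scale them so that the branch leading to $E_-$ passes through $(1,0)$.

Follow the orbit of $(1,b)$ for a fixed time $t_0$, until it is near $E_-$, and apply the symmetry. Call the result $(A(b),B(b))$, and put $\mu(\beta)=A(0)$. By Lemma 3, $\mu(\beta_0)=0$, and $\mu\ne0$ on a short interval $[\beta_1,\beta_0)$. At $\beta_0$ we have $B(0)\ne0$. Also $dA(0)\ne0$, since the image of the section is transverse to the flow, which is tangent to $\{a=0\}$.

Use $A$ and a linear function $V$ of $b$ as coordinates on the section $\{a=1\}$. The half-trip map is $b\mapsto BA^{\varsigma-i\omega/\nu}$. Write it as $(A,V)\mapsto(f,g)$. As $(A,V)\to0$ with $A>0$,

$$f=\mu+\operatorname{Re}\big(c_\beta A^{\varsigma-i\omega/\nu}\big)+o(A^\varsigma),\qquad c_\beta\ne0,$$

and this expansion can be differentiated twice in $A$. Moreover,

$$g,\ f_V,\ g_V=O(A^\varsigma),\qquad g_A,\ f_{AV}=O(A^{\varsigma-1}).$$

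Solve $V=g$ for $V$ by contraction, and then solve $f_A=0$. This gives points $(A_n,V_n)\to0$, continuous in $\beta\in[\beta_1,\beta_0]$. At these points both $f-\mu$ and $-A_n^2f_{AA}$ are comparable to $(-1)^nA_n^\varsigma$. Set

$$X=-\tfrac12f_{AA}(A_n,V_n)\,(A-A_n),\qquad Y=A_n^{\varsigma-3/2}\,(V-V_n).$$

On $\mathcal R$ we have $A-A_n=O(A_n^{2-\varsigma})$. Because $1/2<\varsigma<1$, the estimates above show that the half-trip map differs by $o(1)$ in $C^1$ from

$$(X,Y)\mapsto(M_n-X^2,\,0),\qquad M_n=-\tfrac12f_{AA}(A_n,V_n)\,\big(f(A_n,V_n)-A_n\big).$$

At $\beta_0$, $M_n\to+\infty$. At $\beta_1$, $M_n\to-\infty$ for one parity of $n$. For large $n$ of that parity, choose $\beta$ with $M_n=1.9$. These parameters tend to $\beta_0$. Since $Q$ maps $[-1.93,1.93]$ into $[-1.83,1.9]$, two half trips give (i) and (ii).

It remains to prove (iii). A half trip lasts $t_0-\nu^{-1}\ln A=t_n+k_n(X+o(1))$, where $t_n\asymp|\ln A_n|$ and $|k_n|\asymp A_n^{1-\varsigma}$.

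The integral of $z$ over a half trip is $I_n+O(A_n^\varsigma)$, with $I_n$ constant on $\mathcal R$. To see this, write $z(a,b)=z(a,0)+z(0,b)+O(|a||b|)$ in the local chart. Up to $O(A_n^\varsigma)$, the first term integrates to a constant, the second to a Lipschitz function of $B$, and the third to zero. The global part is Lipschitz on the section. The diameter of $\mathcal R$ there is $O(A_n^{3/2-\varsigma})=O(A_n^\varsigma)$.

As $n\to\infty$, $I_n$ tends to the integral along the heteroclinic orbit. Multiplying the second equation of (3) by $x$ and the third by $z$, and integrating along that orbit, gives

$$\int z\,dt=-\int y^2\,dt-\alpha\int z^2\,dt<0 .$$

The average of $z$ over a round trip is thus

$$\frac{2I_n+O(A_n^\varsigma)}{2t_n+k_n\big(X+Q(X)+o(1)\big)},$$

with $I_n$ bounded away from zero. Now $X+Q(X)\ge1.79$ on $\mathcal I_+$ and $X+Q(X)\le1.43$ on $\mathcal I_-$. Since $A_n^\varsigma t_n=o(|k_n|)$, property (iii) holds for large $n$. $\square$

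### E. Proof of Theorem 1

Fix the data of Lemma 4, choose $p$ and $N$ as in Section C, and let $\epsilon$ be small. Interpolate $\mathbf x_j$ linearly in the slow time $s=jh$. By (C3) and Gronwall's inequality, each passage from $\mathcal R$ follows a round trip of (3) to within $O(\epsilon)$. A solution that starts in $\mathcal R$ therefore returns to $\mathcal R$ forever.

**(a)** The lag is $\vartheta^2_j-\vartheta^1_j=2a_xx_j$. It passes both $|a_x|$ and $-|a_x|$ in every round trip, and round trips have bounded duration. So these solutions do not phase-lock.

Now perturb one of their histories slightly in the supremum norm. The first $N$ new pulses need not have a shape. They are, however, followed by exact silence, so the next $N$ have one by the argument of Section B. By continuous dependence, the pulse times and shapes up to this point are as close as we wish to the unperturbed ones.

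From then on (B1) holds. Since it contracts shapes, (B2) holds for all $j\ge0$, with the unperturbed past, up to an error $\epsilon^{10}$. Lemma 2 still applies. The union of these neighborhoods is the open set $\mathcal O$.

**(b)** Write a tangent vector at $\mathcal R$ as $(X',Y',s')$, where $s'$ is its component along the flow. On $\mathcal I_\pm$ we have $|(Q\circ Q)'|=4|X|Q(X)>2.4$. A round trip adds at most $C(|X'|+|Y'|)$ to $|s'|$. Round trips of (3) from $\mathcal I_\pm$ therefore map a suitable cone

$$|Y'|\le|X'|,\qquad |s'|\le C_1|X'|$$

strictly into itself, and they more than double $|X'|$. By (C4) the same holds for the recursion.

Let $\mathcal P_0$ be the segment of initial points with $Y=0$ and $|X|\le1.1$. Suppose that $\mathcal P_n$ is a subsegment on which the coordinate $X_n$ of the $n$th return sweeps $[-1.1,1.1]$ monotonically. We have $Q(Q(0.35))<-1.25$ and $Q(Q(1.1))>1.42$. For either sign, there is therefore a subsegment $\mathcal P_{n+1}$ on which $X_n\in\mathcal I_\pm$ and $X_{n+1}$ sweeps $[-1.1,1.1]$. Every sequence of signs is thus realized.

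If two solutions differ in one of their first $n$ signs, their $\mathbf x_j$ differ by a fixed amount at some $j\le Cn/h$. Their pulse times, and hence their activities, then separate by an amount independent of $n$. This gives $2^n$ separated orbits in a time proportional to $n$. The closure of the orbits of $\mathcal P_0$ is compact by the Arzelà–Ascoli theorem, and (b) follows.

**(c)** Let $Z(s)$ interpolate $h\sum_{l<j}z_l$, and let $s_n$ be the time of the $n$th return. On $\mathcal P_n$ the cone estimate gives $|s_n'|\le C|X_n'|$. It also gives $|\mathbf x'|\le C2^{k-n}|X_n'|$ during the $k$th round trip, for $k\le n$. Since $|z_j'|\le C|\mathbf x_j'|$, both $s_n$ and $Z(s_n)$ vary by at most $C$ over $\mathcal P_n$, uniformly in $n$.

Let $Z^*$ be any Lipschitz function with $Z^*(0)=0$ and slope in $\mathcal Z$. The error $e_n=Z(s_n)-Z^*(s_n)$ also varies by at most $C$ over $\mathcal P_n$. Choose the signs successively:

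- If $e_n>0$ throughout $\mathcal P_n$, take the sign with the lower average of $z$.
- If $e_n<0$ throughout $\mathcal P_n$, take the other sign.
- Otherwise take either.

By Lemma 4(iii), the first two choices push the error towards zero, and every step changes it by at most $C$. Hence $|Z-Z^*|\le C$ for all time on the resulting solution.

Recall that $\bar\xi_j=a_z\big(j/\alpha+Z(jh)/h\big)$ and $a_z/h=O(\epsilon^2)$. We have therefore found an interval of periods, of width $|a_z||\mathcal Z|\asymp\epsilon^5$, with the following property. For every sequence $(P_j)$ in that interval, some solution satisfies

$$\vartheta^i_j=P_0+\dots+P_{j-1}+O(\epsilon^2)\qquad\text{uniformly in }j .$$

So there is an interval of slopes, of width $w\asymp\epsilon^5$, such that every function $\Theta$ with $\Theta(0)=0$ and slopes in that interval is realized:

$$m_i(t)=m_{osc}(\Theta(t))+O(\epsilon)\qquad(i=1,2;\ t\ge0).\tag{E1}$$

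Choose the slope of $\Theta$ independently and uniformly on consecutive time intervals of length $T/w$. Each interval adds an independent phase that is uniform modulo $T$. For $s\ge2T/w$, the phase $\Theta(t+s)$ modulo $T$ is then uniform and independent of $\Theta(t)$.

By the ergodic theorem, almost every $\Theta$ makes the time-averaged covariance of $m_{osc}\circ\Theta$ vanish at all rational lags $s\ge2T/w$, and so at all such lags by continuity. At zero lag this average is the variance of $m_{osc}$. Together with (E1), this proves (c). $\square$

### F. Proof of Theorem 2

Put $\Lambda=\bar D+1/\epsilon$ and $L=\epsilon\Lambda\ge1$. By hypothesis, $\epsilon L$ is as small as we wish.

Let $\theta_i$ be piecewise linear with $\theta_i(\vartheta^i_j)=jT$. Set $v_i=\dot\theta_i$ and $\phi_i(t)=\theta_{i'}(t-\bar D)-\theta_i(t)$. Move the time origin so that resets began before $-\bar D-10T$. Then, exactly,

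$$\dot\phi_i(t)=v_{i'}(t-\bar D)-v_i(t),\qquad \phi_1+\phi_2+\int_{t-\bar D}^t(v_1+v_2)=0.\tag{F1}$$

We measure the departure from locking by

$$\omega(t)=e^{-t/\Lambda}+\int_0^\infty e^{-|t-t'|/\Lambda}\,|\dot\phi(t')|\,dt'.$$

Over a time $C\Lambda$, the function $\omega$ changes by a bounded factor and $\phi$ moves by at most $C\omega$.

**Step 1: the frequency as a function of the lags.** We construct a function $R$ on the torus, with supremum and Lipschitz constant at most $C$, such that

$$v_i=\Omega_i(\phi)+O(\epsilon^2\omega),\qquad \Omega_i(\phi)=1+\epsilon\Gamma(\phi_i)+\epsilon^2R(\phi_i,\phi_{i'}).\tag{F2}$$

The function $R$ may depend on the solution.

For a cycle $a$ of population $i$, let $\Phi_a=(\phi_i,\phi_{i'})$ modulo $T$ and $\omega_a$ be the values at its pulse time. Let $\phi_a$ be the first component of $\Phi_a$. For any two cycles, of either population, put $d(a,b)=|\Phi_a-\Phi_b|+\omega_a+\omega_b$. The input during cycle $a$ is

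$$f_a(t)=\epsilon\,m_{osc}(t+\phi_a)+\epsilon^2g_a(t),$$

with $g_a$ bounded. We claim that $\|g_a-g_b\|\le C\,d(a,b)$.

This input comes from a bounded number of consecutive cycles $a_l$ of the sender. Measure time and phase from the first of them. The sender's activity is then $m_{osc}+\epsilon\mu$, and it reaches phase $\phi$ at time $\phi+\epsilon\tau(\phi)$. By (1) and Gronwall's inequality, $\mu$ and $\tau$ are uniformly bounded and Lipschitz. They also depend in a Lipschitz way on the $f_{a_l}/\epsilon$, in supremum norm. We have

$$f_a(t)/\epsilon=(m_{osc}+\epsilon\mu)\big(t+\phi_a+\epsilon\tau(\phi_a)\big).$$

Use nearest representatives of $\phi_a$ and $\phi_b$. Since $\dot m_{osc}$ is Lipschitz,

$$\|g_a-g_b\|\le C|\phi_a-\phi_b|+C\max_l\big(|\phi_{a_l}-\phi_{b_l}|+\epsilon\|g_{a_l}-g_{b_l}\|\big).$$

Also $d(a_l,b_l)\le C\,d(a,b)$. Iterating gives a geometric series with ratio $C\epsilon$. We stop the iteration whenever a cycle comes within $C\Lambda$ of time zero, where $\omega\ge c$ and the claim is trivial. This proves the claim.

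By (A2), the numbers $\rho_a=(v_a-1-\epsilon\Gamma(\phi_a))/\epsilon^2$ are bounded and satisfy $|\rho_a-\rho_b|\le C\,d(a,b)$. Define

$$R(\Phi)=\min\Big\{C,\ \inf_a\big(\rho_a+C|\Phi-\Phi_a|+C\omega_a\big)\Big\}.$$

Then (F2) holds at the pulse times.

Finally, $\dot\phi$ varies by at most $C\epsilon\omega$ over a time $\Lambda$, and its mean size over that time is at most $C\omega/\Lambda$. Hence $|\dot\phi|\le C\epsilon\omega$, which extends (F2) to all times.

**Step 2: the lags stay near a set without loops.** Define $A=\Lambda(\Omega_1-\Omega_2)$ and $B=\phi_1+\phi_2+\bar D(\Omega_1+\Omega_2)$. Insert (F2) into (F1), averaging the first identity over $[t-\Lambda,t]$. For $t\ge2\Lambda$ this gives, along the solution,

$$|A|+|B|\le C\omega\,\big(1+L\omega+L|\Gamma'(\phi_1)|+L|\Gamma'(\phi_2)|\big).\tag{F3}$$

Use the coordinates $s=\phi_1+\phi_2$ and $x=\phi_1-\phi_2$. The functions $|A|$ and $B$, and the form

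$$\mathbf R\cdot d\phi=R(\phi_1,\phi_2)\,d\phi_1+R(\phi_2,\phi_1)\,d\phi_2,$$

are invariant under $x\mapsto-x$ and $x\mapsto x+2T$. We may thus fold the path into the strip $0\le x\le T$. Put $d=\min(x,T-x)$.

Let $\Delta=\Gamma(\phi_1)-\Gamma(\phi_2)$. The quotient $\Delta/(x(T-x))$ is $C^1$ on the closed strip. By Lemma 1 its $s$-derivative is nonzero at each of its zeros. In the interior this is because $\Gamma'(\phi_1)$ and $\Gamma'(\phi_2)$ have opposite signs, and on the edges it is nondegeneracy.

The zeros therefore form a periodic family of disjoint $C^1$ graphs $s=s_n(x)$, which we call rungs. With $y=s-s_n(x)$ for the nearest rung,

$$|\Delta|\ge c\,d|y|,\qquad |\Gamma'(\phi_1)|+|\Gamma'(\phi_2)|\le C(d+|y|),$$

and $|\partial_s\Delta|\ge cd$ for small $|y|$. The function $A-L\Delta$ vanishes on the edges and has Lipschitz constant at most $C\epsilon L$.

In the band $|y|\le c_0/L$, put $F=B\pm MA$, with the sign of $\partial_s\Delta$. Take $M$ large, then $c_0$ small, then $\epsilon L$ small. Almost everywhere in the band,

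$$\partial_sF\ge c(1+Ld),\qquad |\nabla F|\le C(1+Ld).$$

Let $\hat s_n(x)$ minimize $|F|$ across the band. This graph is uniformly Lipschitz, and $|s-\hat s_n(x)|\le C|F|/(1+Ld)$ in the band. By (F3), a point of the path in the band lies within $C\omega$ of the graph if $L\omega\le1$. The same is trivially true if $L\omega>1$.

Outside the bands, $|A|\ge cLd|y|$. Then (F3) gives $d|y|\le C\omega(d+|y|+\omega)$, so $\min(d,|y|)\le C\omega$. The path thus always lies within $C\omega$ of the ladder formed by the two edges and the graphs $\hat s_n$.

We now cut this ladder. On an edge, $B/L$ equals

$$2L^{-1}\phi_1+2(1-L^{-1})\,\Gamma(\phi_1)$$

up to a constant and an error $O(\epsilon)$. The function $\Gamma$ is not affine between its critical points. So this expression varies by at least $c$, uniformly in $L$, on a fixed interval strictly between consecutive rungs. As $B/L$ is uniformly Lipschitz, there is a disc of fixed radius, centered on that interval and away from the rungs, on which $|B|\ge cL$. By (F3), $\omega\ge c$ whenever the path is in such a disc.

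Delete from the edges the middle half of each of these diameters. The remaining set $\mathcal E$ still satisfies

$$\operatorname{dist}(\phi(t),\mathcal E)\le C\omega(t).\tag{F4}$$

Its components are H-shaped trees of bounded length, at mutual distance at least $c$. Within each tree, path distance is at most $C$ times Euclidean distance.

**Step 3: an energy estimate.** Define $W$ on each tree by integrating $\mathbf R\cdot d\phi$ from a base point. Then $W$ is bounded, and

$$|W(a)-W(b)-\mathbf R(b)\cdot(a-b)|\le C|a-b|^2\qquad(a,b\in\mathcal E).$$

Since $\mathbf R$ is bounded and Lipschitz, these are the hypotheses of Whitney's extension theorem in $C^{1,1}$ [16]. It extends $W$ to a bounded function whose gradient is $C$-Lipschitz and equals $\mathbf R$ on $\mathcal E$. By (F4), $|\mathbf R-\nabla W|\le C\omega$ along the path.

The first identity of (F1) gives

$$2v_i\dot\phi_i=v_{i'}(t-\bar D)^2-v_i(t)^2-\dot\phi_i^2 .$$

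Sum over $i$ and integrate over $[0,t_1]$. The first two terms on the right cancel, up to a quantity bounded in $t_1$.

On the left, use (F2). The terms $(1+\epsilon\Gamma(\phi_i))\dot\phi_i$ integrate to a multiple of $s$ plus a periodic function, and $s$ is bounded by (F1). The term $\nabla W\cdot\dot\phi$ also has bounded integral. With $O(1)$ denoting quantities bounded in $t_1$, Young's convolution inequality gives

$$\int_0^{t_1}|\dot\phi|^2\le C\epsilon^2\int_0^{t_1}\omega\,|\dot\phi|+O(1)\le C\epsilon L\int_0^{t_1}|\dot\phi|^2+O(1).$$

Since $C\epsilon L<1$, we conclude that $\dot\phi\in L^2(0,\infty)$. Hence $\omega\to0$ and $\dot\phi\to0$. By Step 1, the inputs of consecutive cycles become identical. By (F1), the two cycle lengths become equal. Every limit solution is therefore periodic, with one pulse of each population per period. $\square$
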